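# Decidable Safety of Generic Discrete-Action Neural Network Controllers for Planar Integrators via Nondeterministic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety proofs for neural network based control systems (NNCSs) in differential dynamic logic (dL) typically let the controller run *at least* every $T$ seconds, at nondeterministically chosen times. Reachability tools typically let it run *exactly* every $T$ seconds. We show that this difference can separate a decidable verification problem from an undecidable one.

Consider a linear plant with two state variables and a nilpotent system matrix, such as adaptive cruise control, on a bounded range. Let a ReLU network choose among finitely many actions, and assume that its decision regions have no lower-dimensional parts. This holds for almost all output biases. We prove that, for all but finitely many $T$, the infinite-time reachability relation under nondeterministic sampling is semialgebraic and computable. Safety is therefore decidable without any robustness margin, and every safe system in this class has a control envelope proof of the kind used by VerSAILLE.

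With an exact period, safety of adaptive cruise control is undecidable under the same assumption on decision regions, for accelerations in $\mathbb Z[\sqrt2]$. With four state variables, safety is undecidable under nondeterministic sampling as well.

## 1 Introduction

Infinite-time verification of NNCSs is undecidable even for trivial plants [3]. One response is to bound the time horizon. Another is to look for a certificate. VerSAILLE, by Teuber, Mitsch and Platzer [1], takes the second route. It starts from a control envelope proved safe in dL and reduces the safety of the NNCS to one open-loop query about the network. Their algorithm Mosaic decides that query.

The method is sound, and Mosaic is complete for the query. But if a network violates the envelope, the closed loop may still be safe. A better envelope might exist, or there might be none.

We ask whether this gap can be closed for the plant that serves as the running example of [1]. The answer depends on a detail of its model: the plant evolves under the clock constraint $c\le T$. This admits more behaviors than $c=T$, and one might expect it to make analysis harder. For networks with finitely many actions, it makes an exact analysis possible.

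**Overview.** When the state crosses a decision boundary, the old action may persist for any time up to $T$. A single trajectory therefore turns into an interval of trajectories. We record the closed loop as a relation on the real line that sends points to intervals (Section 3). These intervals can be arbitrarily short, for example near corners of decision regions, but straight boundaries restrict how they shrink. Their widths then accumulate quickly enough to bound the number of components of every reachable set. This bound turns the loop into a formula of real arithmetic (Section 4).

**Contribution.** The results concern linear plants with nilpotent system matrix on a bounded range. The networks are *solid*: they have finitely many actions, and their decision regions have no lower-dimensional parts.

- In the plane, we compute the infinite-time reachability relation for all but finitely many $T$. For the strict constraint $c<T$, no value is excluded (Theorem 8). Under these assumptions safety is decidable and envelope proofs are complete (Corollary 9).
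- The main tool is a theorem on transitive closures of semialgebraic relations on the line (Theorem 7). It assumes no contraction and no bound on the length of computations.
- We prove undecidability for exact periods in the plane and for nondeterministic sampling in dimension four. Both proofs use the constant $\sqrt2$ (Section 5).

**Running Example.** A car follows another at distance $p$ with relative velocity $v$, so that $p'=v$ and $v'=a$. It aims for distance $d$. With $q=p-d$, the controller chooses $a=1$ if $q+v\le0$ and $a=-1$ otherwise. Let $T=1/2$, start at $(p,v)=(d,0)$, and require $p>0$. We will see that the system is safe for $d=9/32$, although its trajectories come arbitrarily close to a collision. No finite unrolling exhausts its reachable set, and it has no safety margin.

## 2 Background

All input constants are real algebraic numbers. A set is *semialgebraic* if it is definable in first-order real arithmetic, and *semilinear* if it is a Boolean combination of half-spaces. We use quantifier elimination and cylindrical algebraic decomposition (CAD), both of which are effective [5]. We also use the fact that a bounded semialgebraic function of one variable has one-sided limits.

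### 2.1 Differential Dynamic Logic

In dL [4], the formula $[\alpha]\psi$ says that $\psi$ holds after every run of the hybrid program $\alpha$. An *integrator plant* is a system
$$x'=Ax+b_u,\qquad A^2=0,$$
where $u$ ranges over a finite set $U$ of actions. In the plane, these are exactly the linear plants with nilpotent system matrix. The flow is
$$\Phi_u^t(x)=x+t(Ax+b_u)+\tfrac{t^2}{2}Ab_u .$$

A *range* $R$ is a compact convex polytope with nonempty interior. For a controller $g:R\to U$ and a set $\Theta$ of durations, put
$$\alpha_g\equiv\ ?(x\in R);\ \mathit{act}:=g(x),$$
$$\alpha_\Theta\equiv\ c:=0;\ \{x'=Ax+b_{\mathit{act}},\,c'=1\};\ ?(c\in\Theta\wedge x\in R).$$
As with the range restriction of [1], a run is followed as long as its samples lie in $R$.

*Nondeterministic sampling* means $\Theta=[0,T]$, as in [1], or $\Theta=[0,T)$. An *exact period* means $\Theta=\{T\}$. In all cases $T>0$. Safety is the validity of
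$$\phi\to[(\alpha_g;\alpha_\Theta)^*]\psi, \tag{1}$$
where $\phi,\psi$ are real arithmetic formulas in $x$ and $\phi$ implies $x\in R$. We write $\mathrm{Reach}\subseteq R\times R$ for the transition relation of the loop on $x$.

**Definition 1 (Envelope Proof).** An *envelope proof* of (1) consists of real arithmetic formulas $\zeta_s(x)$ and $\zeta_u(x)$, $u\in U$, with two properties.

1. For $\alpha_{\rm ctrl}\equiv\bigcup_u(?\zeta_u;\mathit{act}:=u)$, the formulas $\phi\to\zeta_s$, $\zeta_s\to\psi$ and $\zeta_s\to[\alpha_{\rm ctrl};\alpha_\Theta]\zeta_s$ are valid.
2. No $x\in R$ satisfies $\zeta_s(x)\wedge\neg\zeta_{g(x)}(x)$.

The first property proves the envelope safe by a loop invariant. The second is VerSAILLE's open-loop query. Together they imply (1).

### 2.2 Discrete-Action Neural Networks

A *discrete-action network* is a ReLU network whose outputs are labelled with actions. It returns the label of its first maximal output. Rounding a scalar output $y$ to the nearest of finitely many levels $a_j$ is a special case: maximize $2a_jy-a_j^2$. The *decision regions* $D_u=g^{-1}(u)$ are semilinear.

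**Definition 2 (Solidity and Resonance).** The controller $g$ is *solid* if every $D_u$ is contained in the closure of its interior.

In the plane, fix a finite set $\mathcal L$ of lines covering the boundaries of all $D_u$. A value $T>0$ is *resonant* if $\Phi_u^T(\ell)\in\mathcal L$ for some action $u$ and some line $\ell\in\mathcal L$ that is not invariant under the flow $\Phi_u$.

Both properties are decidable, and both exclude little.

**Lemma 3 (Genericity).**

1. Fix all parameters of a discrete-action network except its output biases. It is solid for all bias vectors outside a finite union of hyperplanes.
2. For a given planar integrator plant and controller, the resonant values form a computable finite set.
3. Every controller with finitely many actions and semilinear decision regions is a discrete-action network with one hidden layer.

Proofs not given in the main text are in Appendix A.

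## 3 Chords: From the Plane to the Line

Throughout this section the plant is planar and sampling is nondeterministic. After a linear change of coordinates, the plant reads
$$p'=\nu v+w_u,\qquad v'=a_u,\qquad \nu\in\{0,1\}.$$
An action is *idle* if its vector field is identically zero. Every other action has a first integral $H_u$ and a complementary coordinate $\sigma_u$:
$$(H_u,\sigma_u)=\begin{cases}(v,\ p)&\text{if }a_u=0,\\[2pt] \big(p-(\nu v^2/2+w_uv)/a_u,\ v\big)&\text{if }a_u\ne0.\end{cases}$$
Each level curve of $H_u$ is a single orbit, with one exception. If $\nu=1$ and $a_u=0$, then the line $v=-w_u$ consists of equilibria. A state is *resting* if it is an equilibrium of the action chosen there.

**Definition 4 (Chords and Tails).** A *chord* of a non-idle action $u$ is a connected component of the intersection of $D_u$ with a level curve of $H_u$, other than the line of equilibria. The *tail* of a chord $\gamma$ is
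$$\mathrm{tail}(\gamma)=\{\Phi_u^t(x):x\in\gamma,\ t\in\Theta\}\setminus\gamma .$$
Write $\gamma\mathrel E\gamma'$ if $\mathrm{tail}(\gamma)$ meets $\gamma'$.

The chords partition the non-resting states. The tail is an arc of duration $T$ that starts at the front end of the chord, possibly without its endpoints.

From any state in a chord, the controller can sample again at any later state in that chord. The whole tail is therefore reachable, *wherever the chord was entered*. This is the property that an exact period lacks.

Let $\gamma_x$ be the chord containing $x$. Let $\mathrm{out}(x)$ consist of the part of $\gamma_x$ from $x$ onward, together with $\mathrm{tail}(\gamma_x)\cap R$. For resting $x$, put $\mathrm{out}(x)=\{x\}$. Then for non-resting $x$,
$$\mathrm{Reach}(x)=\mathrm{out}(x)\ \cup\bigcup_{\gamma\in E^*(\gamma_x)}\ \bigcup_{y\in\mathrm{tail}(\gamma)\cap R}\mathrm{out}(y), \tag{2}$$
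where $E^*$ is the reflexive transitive closure. Indeed, the right side consists of reachable states, contains $x$, and is closed under one iteration of the loop.

**Running Example.** Take $d=9/32$ and $R=[-2,2]^2$. Label a chord of acceleration $a$ by $r=\sqrt{1-2aq+v^2}$, which is constant along it. A switch delayed by $t$ leads to the chord $r'$ of the opposite action, where
$$r'^2=2-r^2+2(r+t-1)^2 .$$
The right side is convex in $t$. It equals $(2-r)^2$ at $t=0$ and $3/2+(r-1)^2$ at $t=1/2$. It is at least $(2-r)^2$ when $r\ge1$, and it exceeds $1$ when $r<1$. Hence the interval $(3/4,5/4)$ is invariant.

Starting from $r=1$, delays close to $1/2$ bring $r$ arbitrarily close to $5/4$. The distance is smallest at the turning points of chords with $a=1$, where $q=(1-r^2)/2$. Its infimum is therefore $d-9/32=0$, and it is not attained.

In general, the chords form finitely many one-parameter families and finitely many exceptions. We can therefore regard $E$ as a relation on the real line. The next definition describes the shapes that occur.

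**Definition 5 (Thick Relation).** A *band* over a bounded open interval $I$ is a bounded semialgebraic set $B\subseteq I\times\mathbb R$ whose fibres $B(x)$ are intervals with continuous endpoints $f(x)<F(x)$.

The band has a *pinch* at an endpoint $x^*$ of $I$ if $f$ and $F$ have the same limit $y^*$ there. The pinch is *thick* if, for some constants $\mu_1<\mu_2$, one of the following holds for all $x=x^*+s\in I$ near $x^*$:

- *anchored:* $y^*$ lies in the closure of $B(x)$;
- *linear:* $y^*+\mu s\in B(x)$ for all $\mu\in[\mu_1,\mu_2]$;
- *parabolic:* $y^*+s+\mu s^2\in B(x)$ for all $\mu\in[\mu_1,\mu_2]$.

A bounded relation on $\mathbb R$ is *thick* if it is the union of finitely many bands, all of whose pinches are thick, and a semialgebraic set covered by finitely many horizontal and vertical lines.

Linear pinches arise because two distinct rays enclose a positive angle. Parabolic pinches arise where the orbits of two actions are tangent. For cruise control, this happens on the line $v=0$.

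**Proposition 6 (Reduction).** Let $g$ be a solid discrete-action network for a planar integrator plant. Let $\Theta=[0,T)$, or let $\Theta=[0,T]$ with $T$ not resonant. One can compute a thick relation $G$, its decomposition into bands, and a first-order definition of $\mathrm{Reach}$ in terms of $G^*$.

## 4 Thick Relations: Eliminating the Loop

Nondeterminism alone does not give a semialgebraic closure. The relation $s\mapsto[s/2-s^2,\,s/2]$ has intervals as fibres, yet the reachable set of a sufficiently small $s>0$ has infinitely many components. Its pinch is not thick.

At a thick pinch, the coordinate $\xi=1/|s|$ makes widths accumulate. A linear pinch multiplies $\xi$ by any number in a fixed interval. A parabolic pinch adds any number in a fixed interval. After boundedly many such steps, the reachable interval is wide enough to overlap its own image under a cycle of pinches. Repeating the cycle sweeps out a whole interval, which either touches the pinch point or has a length bounded from below.

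There is room for only boundedly many such components. Every other component lies within boundedly many steps of one of them or of the starting point.

**Theorem 7 (Closure).** The reflexive transitive closure of a thick relation is semialgebraic. A formula for it can be computed from a decomposition into bands.

Combining this with Proposition 6 gives the main result.

**Theorem 8 (Loop Elimination).** Let $g$ be a solid discrete-action network for a planar integrator plant on a bounded range. Let $\Theta=[0,T)$, or let $\Theta=[0,T]$ with $T$ not resonant. Then $\mathrm{Reach}$ is semialgebraic, and a quantifier-free formula for it is computable.

**Corollary 9 (Decidability and Completeness).** Under the assumptions of Theorem 8:

1. Validity is decidable for all dL formulas built from real arithmetic in $x$, connectives, quantifiers and modalities of $(\alpha_g;\alpha_\Theta)^*$.
2. If (1) is valid, then it has an envelope proof. One can be computed whose invariant is the set of all safe initial states.

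*Proof.* For the first claim, replace each modality by a quantifier over $\mathrm{Reach}$. For the second, put
$$\zeta_s(x)\equiv x\in R\wedge\forall y\,(\mathrm{Reach}(x,y)\to\psi(y)),$$
$$\zeta_u(x)\equiv\forall t\in\Theta\,\big(\Phi_u^t(x)\in R\to\zeta_s(\Phi_u^t(x))\big).$$
Validity of (1) gives $\phi\to\zeta_s$, and reflexivity gives $\zeta_s\to\psi$. The envelope preserves $\zeta_s$ by construction. Transitivity gives $\zeta_s(x)\to\zeta_{g(x)}(x)$. ∎

Whether a run can leave the range is also a first-order question about $\mathrm{Reach}$. So one can decide whether the range restriction discards any behavior.

## 5 Limits of Decidability

**Exact periods.** With $c=T$, the point at which a chord is entered matters, and the second coordinate can store information. Braking and reversing at different rates multiplies a velocity by a rational number, which suffices to simulate a counter machine. An irrational acceleration folds this computation into a bounded range.

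**Theorem 10 (Exact Periods).** Fix the plant $p'=v,\ v'=a$, the durations $\Theta=\{1\}$ and the postcondition $p>0$. Validity of (1) is undecidable for solid discrete-action networks with one hidden layer, accelerations in $\mathbb Z[\sqrt2]$, a bounded box as range and a single initial state. Some valid instances have no envelope proof.

By Corollary 9, all these instances become decidable when $\Theta$ is replaced by $[0,1)$.

**Higher dimensions.** Additional variables can enforce an exact period.

**Corollary 11 (Dimension Four).** For every fixed algebraic $T>1$ and $\Theta=[0,T]$ or $[0,T)$, validity of (1) is undecidable for solid discrete-action networks and integrator plants with four state variables on a bounded range.

Both lower bounds use specially chosen biases. They make no claim about almost every network.

**Solidity and resonance.** Neither assumption can be dropped from Theorem 8. Take $A=0$, $R=[-2,2]^2$ and $\Theta=[0,1]$, and let the controller be idle unless stated otherwise.

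- Choose $b_u=(0,-1)$ on the ray $v=p>0$ and $b_u=(-1,0)$ on the ray $v=p/2>0$. This controller is not solid. From $(1,1)$, the reachable states on the diagonal are the points $(2^{-k},2^{-k})$, $k\ge0$. The same holds for every $T>1/2$.
- Choose $b_u=(\sqrt2-1,1)$ on $v\le0$. On $v\ge1$, choose $(0,-1)$ if $p<1$ and $(-1,-1)$ otherwise. This controller is solid, but $T=1$ is resonant. From the origin, the reachable states on $v=0$ form an orbit of an irrational rotation.

In both cases a line meets the reachable set in a countably infinite set, so the reachable set is not semialgebraic.

## 6 Related Work

**NNCS Verification.** VerSAILLE [1] and its finite-precision extension [2] verify a network against a supplied envelope. The case studies in [2] include cruise control with discrete actions. Schilling and Zimmermann [3] prove undecidability for ReLU networks with three inputs and outputs and a trivial plant, and semi-decidability for plants given by automata. Theorem 10 needs only two state variables, one finite-valued control input and a fixed physical plant. We know of no earlier exact decision procedure for the sampled systems of Theorem 8.

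**Planar Hybrid Systems.** The closest decidability results are those of Maler and Pnueli [6] for piecewise constant derivatives and of Asarin, Schneider and Yovine [7] for polygonal differential inclusions. We take from them the ideas of passing to one-dimensional successor maps and of accelerating cycles.

Their arguments use planarity to restrict attention to trajectories that do not cross themselves. That restriction is unavailable here, because a held action can carry the state through any number of other regions. Several planar models that allow crossings are as hard as reachability for one-dimensional piecewise affine maps, a problem left open in [8]. Our proof relies on interval widths instead.

Legat et al. [9] study stability of planar switched systems under a similar model of delayed transitions.

**Robustness.** Fränzle [10] showed that noise can make verification terminate for robust hybrid systems. Recent work on dL treats robust reachability [11] and robust safety of differential equations [12]. Theorem 8 needs no margin and determines the boundary of the reachable set exactly.

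**Related Techniques.** Geerts and Kuijpers [13] study when the iteration computing a semialgebraic transitive closure terminates. Theorem 7 also covers relations for which it does not. The substitution $\xi=1/s$ is the classical coordinate for parabolic fixed points. The encoding of two counters by prime powers is Minsky's [14]. Miller [15] used irrational constants to prove undecidability for timed automata.

## 7 Conclusion and Future Work

For planar integrator plants on a bounded range and solid discrete-action networks, nondeterministic sampling makes the closed loop definable in real arithmetic, apart from finitely many sampling bounds. For this class, a failed envelope check can always be resolved: either the system is unsafe, or a suitable envelope can be computed.

**Future Work.** We have not implemented the procedure or bounded its running time. The results do not cover continuous-valued controllers, controllers with memory, or a positive lower bound on the sampling interval. They also leave open dimension three, and exact periods with purely rational data.

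## A Proofs

### A.1 Proofs for Section 2

*Proof of Lemma 3.*

(1) Assume there are at least two outputs $y_j+\beta_j$, where $\beta$ is the bias vector. Triangulate $R$ so that all $y_j$ are affine on each full-dimensional simplex $\Sigma$. Put
$$m_{j,\Sigma}(\beta)=\max_{x\in\Sigma}\ \min_{i\ne j}\ \big(y_j(x)+\beta_j-y_i(x)-\beta_i\big).$$
This function has a semilinear graph and is strictly increasing in $\beta_j$. Its zero set therefore lies in finitely many hyperplanes.

Let $\beta$ avoid all these zero sets, and let output $j$ be selected at $x\in\Sigma$. Then $m_{j,\Sigma}(\beta)>0$, so $j$ is the strict maximum at some interior point $x'$ of $\Sigma$. Every point of the segment $(x,x']$ is interior to $\Sigma$ and has $j$ as its strict maximum. Hence $x$ is a limit of interior points of its decision region.

(2) Fix $u$ and $\ell,\ell'\in\mathcal L$. The condition $\Phi_u^t(\ell)=\ell'$ is a pair of polynomial equations in $t$. If it has infinitely many solutions, then it holds for all $t$. Taking $t=0$ gives $\ell=\ell'$, so $\ell$ is invariant.

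(3) Choose a hyperplane arrangement, including the facets of $R$, on whose relatively open faces $g$ is constant. Give each face in $R$ one output, namely minus the sum of the violations of the affine inequalities that define its closure. Each violation is a ReLU. List the faces by increasing dimension. The maximal outputs at $x$ belong to the faces whose closures contain $x$. The first of these is the face containing $x$. ∎

### A.2 Proofs for Section 3

*Proof of Proposition 6.* The formulas for the first integrals give the following dichotomy.

> (★) Let $H_u\ne H_{u'}$. Either their differentials are independent everywhere, or $a_u,a_{u'}\ne0$ and $H_{u'}=H_u+\Delta(v)$ for a nonconstant polynomial $\Delta$ of degree at most two. In both cases, $H_{u'}$ is nonconstant on every nondegenerate arc of a level curve of $H_u$.

**Step 1: Tracks.** For each non-idle $u$, take a CAD of $D_u$ in the coordinates $(H_u,\sigma_u)$. Call a level *critical* if it is one of the following:

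- a point cell in the base of this CAD;
- the level of the line of equilibria;
- the level of an intersection point of two lines of $\mathcal L$;
- a critical value of $H_u$ restricted to a line of $\mathcal L$.

There are finitely many critical levels, and they carry finitely many chords. The other level curves meet the lines of $\mathcal L$ transversally and avoid their intersection points.

Between consecutive critical levels, the chords form finitely many families $\gamma(h)$ with continuous endpoints. We call these families *tracks*. Each endpoint lies on the boundary of $D_u$, so it moves along one fixed line of $\mathcal L$. The chords of a track are nondegenerate, since otherwise $D_u$ would locally be a curve, contradicting solidity. Thus the union of the chords in a track is a region bounded by two line segments and two level curves of $H_u$. It contains no point of those two level curves.

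Translate the level intervals of the tracks to disjoint intervals of $\mathbb R$. Represent each critical chord by a further point. This makes $x\mapsto\gamma_x$ a semialgebraic map and $E$ a bounded semialgebraic relation.

**Step 2: Steps that preserve the level.** Let $E_0\subseteq E$ consist of the pairs of noncritical chords whose actions have the same first integral. Let $E_1=E\setminus E_0$.

An $E_0$-step preserves the level, and each track has at most one chord at a given level. So $E_0^*$ is obtained after at most as many steps as there are tracks. It is a finite union of translations, each restricted to a point or an open interval.

Let $G$ be $E_0^*$ followed by $E_1$. Then $E^*$ is $G^*$ followed by $E_0^*$, and (2) defines $\mathrm{Reach}$ from $G^*$.

Restricting a band to an open subinterval creates no new pinch, and translations preserve the three types. It therefore suffices to show that $E_1$ is thick. Pairs involving a critical chord lie on finitely many horizontal and vertical lines. It remains to treat pairs from two tracks with different first integrals.

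**Step 3: Bands.** Fix a track $\gamma(h)$ of $u$ and a track of $u'$, with $H_u\ne H_{u'}$. Let $Z$ be the union of the chords of the second track. Let $\ell\in\mathcal L$ be the line carrying the front ends of the chords $\gamma(h)$.

Call the components of $\mathrm{tail}(\gamma(h))\cap Z$ *pieces*. By CAD, after finitely many levels are removed, the pieces form finitely many families $J(h)$, $h\in I$, with continuous endpoints $z_1(h),z_2(h)$. The removed levels contribute only vertical lines.

An endpoint of a piece is an endpoint of the tail or a boundary point of $Z$. Subdividing $I$, we may assume that each $z_i$ stays on one of the following: a line of $\mathcal L$, the line $\Phi_u^T(\ell)$, or a level curve of $H_{u'}$ that bounds $Z$.

We claim that only finitely many levels have a piece consisting of a single point $z$. Such a point belongs to $Z$ but not to its interior. So it lies on a bounding segment, contained in some $\ell'\in\mathcal L$, and $Z$ contains an open half-disc at $z$. The $u$-orbit crosses $\ell'$ transversally. It therefore lies in $Z$ immediately before or immediately after $z$. Since the piece is a single point, there are two possibilities.

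- The point $z$ is the first point of the tail, and the orbit lies in $Z$ immediately before it. But there the orbit lies in $\gamma(h)\subseteq D_u$, which is disjoint from $Z$.
- The point $z$ is the last point of the tail. This requires $\Theta=[0,T]$ and $z\in\Phi_u^T(\ell)\cap\ell'$. The line $\ell$ is not invariant, because the chords meet it transversally. Since $T$ is not resonant, the intersection has at most one point.

This proves the claim, and we remove these levels too. Up to the translations of Step 1, a family of pieces contributes to $E_1$ the set
$$B=\{(h,H_{u'}(z)):h\in I,\ z\in J(h)\}.$$
Its fibres are intervals. Their endpoints are the minimum and maximum of $H_{u'}$ on the closure of $J(h)$. These are continuous in $h$, and distinct by (★). So $B$ is a band.

**Step 4: Pinches.** Suppose that $B$ has a pinch at $h^*$ with limit $y^*$, and put $s=h-h^*$. The endpoints $z_i(h)$ converge. The pieces thus converge to an arc of $\{H_u=h^*\}$ on which $H_{u'}=y^*$. By (★), this arc is a single point $z^*$.

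If some $z_i$ stays on a level curve of $H_{u'}$, then that level is $y^*$ and the pinch is anchored.

Otherwise, $z_1$ and $z_2$ approach $z^*$ along rays, with directions $e_1,e_2$. On each ray, $H_u$ is a nonconstant polynomial, so it is injective near $z^*$. The points $z_1(h)\ne z_2(h)$ have the same level. Hence the two rays are distinct.

Let $\chi$ be a polynomial such that $dH_u$ and $d\chi$ are independent at $z^*$. The vectors $(dH_u(e_i),d\chi(e_i))$ are nonzero and are not positive multiples of each other. Their first coordinates are zero or have the sign of $s$. Consequently, the limits
$$\lim_{h\to h^*}\frac{\chi(z_i(h))-\chi(z^*)}{s}\in[-\infty,\infty],\qquad i=1,2,$$
are distinct. By the intermediate value theorem, there are $\mu_1<\mu_2$ such that, for all small $|s|$,
$$\chi(z^*)+\mu s\in\chi(J(h))\quad\text{for all }\mu\in[\mu_1,\mu_2]. \tag{3}$$

If $dH_u$ and $dH_{u'}$ are independent at $z^*$, take $\chi=H_{u'}$. Then (3) says that the pinch is linear.

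If they are dependent, write $z^*=(p^*,v^*)$. By (★), $\Delta'(v^*)=0$, and so
$$H_{u'}=y^*+(H_u-h^*)+\kappa(v-v^*)^2,\qquad\kappa\ne0 .$$
Take $\chi=v$, which is permitted because $a_u\ne0$. By (3), $B(h)$ contains $y^*+s+\kappa\mu^2s^2$ for all $\mu\in[\mu_1,\mu_2]$. So the pinch is parabolic.

All decompositions above are computable by CAD. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 7.* Let $G$ be thick. Choose a nonempty finite set $Q\subset\mathbb R$ containing the endpoints of the base intervals of all bands, all pinch limits $y^*$, and the coordinates of the exceptional lines.

A set is *$G$-closed* if it contains its image under $G$. Given $\eta>0$, call a connected component of a subset of $\mathbb R$ *large* if its closure meets $Q$ or its length is at least $\eta$.

> **Claim.** One can compute $L\in\mathbb N$ and $\eta>0$ such that, in every $G$-closed set $S$, every $G$-path $x_0,\dots,x_L$ has a point in a large component of $S$.

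**The claim implies the theorem.** Let $S=G^*(x)$. It has at most
$$K=2|Q|+\lceil D/\eta\rceil$$
large components, where $D$ is the length of an interval containing all coordinates of $G$. Let $W$ be their union. Applying the claim to the last $L$ steps of a path from $x$ gives
$$S=G^{\le L}(\{x\}\cup W),$$
where $G^{\le L}$ denotes the image under at most $L$ steps. Moreover, every $G$-closed set containing $x$ contains $S$.

Hence $y\in G^*(x)$ if and only if the following holds: for every union $W$ of at most $K$ bounded intervals, if $G^{\le L}(\{x\}\cup W)$ is $G$-closed, then it contains $y$. This is a first-order condition on $x$ and $y$. It remains to prove the claim.

**Step 1: The graph of pinches.** A *port* is a point of $Q$ together with one of its two sides. There are $N=2|Q|$ ports. Near a port, use as coordinate $\xi$ the reciprocal of the distance to its point.

Consider a pinch that is not anchored. By semialgebraicity and continuity, the fibres near it lie strictly on one side of $y^*$. It thus defines an edge from the port at $x^*$ to a port at $y^*$. Declare the edge linear or parabolic, according to a type that the pinch has.

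Note that $1/|s+\mu s^2|=\xi-\mu\,\mathrm{sign}(s)+O(1/\xi)$. So there are new rational constants $\mu_1<\mu_2$ for each edge, and a threshold $\xi_0>0$, such that for $\xi\ge\xi_0$ the fibre over $\xi$ contains
$$[\mu_1\xi,\ \mu_2\xi]\quad\text{(linear edge, }\mu_1>0),\qquad[\xi+\mu_1,\ \xi+\mu_2]\quad\text{(parabolic edge)}. \tag{4}$$
Enlarge $\xi_0$ so that the *zones* $\{\xi\ge\xi_0\}$ of the ports are pairwise disjoint and miss $Q$. Also require that the defining property of each anchored pinch holds throughout its zone.

Choose rational $\delta>0$ and $C>1$ such that

- linear edges satisfy $\mu_2/\mu_1\ge1+\delta$ and $1/C\le\mu_1<\mu_2\le C$;
- parabolic edges satisfy $\mu_2-\mu_1\ge\delta$ and $|\mu_1|,|\mu_2|\le C$.

Choose positive integers $m,k$ and define $n,L$ by
$$m\delta>NC,\qquad n=m+N,\qquad(1+\delta)^k>C^{nN},\qquad L=n(k+N).$$

**Step 2: Cores and return maps.** The *core* of a walk at $\xi$ is the interval obtained from $\xi$ by applying the rules (4) successively. Its endpoints are affine functions of $\xi$ with positive slopes.

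For a walk of $j$ parabolic edges, the core has length at least $j\delta$ and lies within $jC$ of $\xi$. For any walk of length $j$, both slopes lie in $[C^{-j},C^j]$. If the walk contains $i$ linear edges, the ratio of the slopes is at least $(1+\delta)^i$.

We assign *return maps* $\rho$ to two kinds of nonempty closed walks.

- A closed walk of at most $N$ edges, all parabolic, gets a map $\rho(\xi)=\xi+\omega$ with values in its core, where $0<|\omega|\le NC$.
- A closed walk of at most $nN$ edges, one of them linear, gets a map $\rho(\xi)=\lambda\xi$. Here $\lambda\ne1$ lies strictly between the two slopes of its core, so $C^{-nN}<\lambda<C^{nN}$.

Choose $\xi_1\ge\xi_0$ so that, for $\xi\ge\xi_1$, the cores of all walks of length at most $L$ lie in the zones, and each return map takes its value in the corresponding core. If $S$ contains a point with coordinate $\xi\ge\xi_1$, then it contains $\rho(\xi)$ for each return map at that port.

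We need the following consequence.

> (†) Let $\eta\le1/(2\xi_1)$. If $S$ contains an interval $[l,r]\subseteq[2\xi_1,\infty)$ of a port that meets its image under a return map of that port, then the component containing $[l,r]$ is large.

Suppose first that $\rho(\xi)>\xi$. Consecutive images of $[l,r]$ meet, so together they cover $[l,\infty)$. The closure of the component then meets $Q$.

Suppose instead that $\rho(\xi)<\xi$, so that $\rho(r)\ge l$. Whenever the component contains $[l',r]$ with $\xi_1\le l'\le l$, it also contains $[\rho(l'),r]$. By iteration it contains $[\xi_1,r]$. In the original coordinate, this interval has length at least $1/(2\xi_1)$. This proves (†).

**Step 3: The choice of $\eta$.** Choose $\xi_2\ge\xi_1$ so that the following hold for all walks of length at most $L$ and all $\xi\ge\xi_2$.

- (a) The successive images of $\xi$ under the *full bands* of the walk lie in the corresponding zones, at coordinates at least $2\xi_1$.
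- (b) If the walk has at least $k$ linear edges, then the ratio of the endpoints of its core exceeds $C^{nN}$.

Condition (a) can be met because the fibres shrink to $y^*$ at each pinch. Condition (b) can be met by the choice of $k$.

The images in (a) are intervals. Indeed, the part of a band over a subinterval of its base is connected: it has connected fibres and contains the graph of $(f+F)/2$. Each image contains the corresponding core.

The width $F-f$ of a band is continuous and positive, and it tends to zero only at pinches. We can therefore choose $0<\eta\le1/(2\xi_1)$ such that every fibre shorter than $\eta$ lies over a point with coordinate at least $\xi_2$ at a pinch of its band.

**Step 4: Long paths.** Suppose that a path $x_0,\dots,x_L$ in $S$ avoids all large components. No $x_i$ belongs to $Q$, so each step belongs to a band. The fibre of that band over $x_i$ lies in the component of $x_{i+1}$, and so it is shorter than $\eta$. Thus $x_i$ has coordinate at least $\xi_2$ at a pinch. The pinch is not anchored, since otherwise the component of $x_{i+1}$ would be large.

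By (a) and the disjointness of the zones, the path follows a walk of length $L$. For $i<j$, the core of the subwalk from $i$ to $j$, started at $x_i$, lies in the component of $x_j$. Its coordinates are at least $2\xi_1$.

*Case 1: The walk has $n$ consecutive parabolic edges, starting at position $i$.* Two of the positions $i+m,\dots,i+m+N$ have the same port. Let $j$ be the earlier one. The core from $i$ to $j$ has length at least $m\delta>NC$. It therefore meets its image under the return map of the closed walk between the two positions.

*Case 2: Every $n$ consecutive edges include a linear one.* Two of the positions $nk,n(k+1),\dots,n(k+N)$ have the same port. Let $j$ be the earlier one. The closed walk between them has at most $nN$ edges, including a linear one. By (b), the core from $0$ to $j$ has endpoint ratio greater than $C^{nN}$. It therefore meets its image under the return map.

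In both cases, (†) puts $x_j$ in a large component. This is a contradiction.

Every constant in this proof can be chosen rational. Each is subject to finitely many first-order conditions on the constants chosen before it, and can thus be found by search. ∎

### A.4 Proofs for Section 5

*Proof of Theorem 10.* We reduce from the halting problem for two-counter machines started with zero counters, which is undecidable [14].

**Step 1: An unbounded double integrator.** Consider the update
$$(P,V)\mapsto(P+V+e/2,\ V+e),\qquad e\in\{\pm1,\pm4,\pm9\}.$$
A finite automaton chooses $e$. It observes only whether $P=0$ and whether $V=0$.

Represent counter values $c_1,c_2$ by $P=0$ and $|V|=36\cdot2^{c_1}3^{c_2}$. The automaton stores the current instruction, the phase described below, the sign of $V$ at the start of the instruction, and $V\bmod216$. It can test the counters, because $c_1=0$ exactly when $8\nmid V$, and $c_2=0$ exactly when $27\nmid V$.

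An instruction must multiply $|V|$ by $j/i$, where
$$(i,j)\in\{(1,1),(1,2),(2,1),(1,3),(3,1)\}.$$
Suppose it starts with $V=V_0>0$; the other sign is symmetric.

In the first phase, apply $e=-i^2$ until $V=0$. This takes $V_0/i^2$ steps and gives $P=V_0^2/(2i^2)$.

In the second phase, apply $e=-j^2$ until $P=0$. After $t$ steps, $P=V_0^2/(2i^2)-j^2t^2/2$. So this takes $V_0/(ij)$ steps and gives $V=-V_0j/i$.

Both step counts are integers, since $36\mid V_0$. We obtain an automaton, with a total transition function and a non-halting initial state $s_0$, that halts from $(P,V)=(0,36)$ exactly when the counter machine halts.

**Step 2: A bounded, memoryless controller.** Put $\theta=\sqrt2$. We use accelerations $a=\theta e+4k$ with $k\in\mathbb Z$. These preserve the relations
$$p\in\theta P+\mathbb Z,\qquad v\in\theta V+\mathbb Z .$$
Since $P$ and $V$ are rational, $P=0$ exactly when $\lfloor p\rfloor$ and $\lceil p\rceil$ have the same parity. The same holds for $V$ and $v$.

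Number the triples $(s,b_1,b_2)$, with $s$ a non-halting state and $b_1,b_2\in\{0,1\}$, by $m=1,\dots,M$. Give all halting triples the number $-M-1$. With $y=p+v/2$, define
$$W_m=\{|y-10m|<4,\ |v|<10M\}\quad(1\le m\le M),\qquad R=[-40M,40M]^2 .$$
Until the automaton halts, we maintain that the state lies in $W_m$, where $m$ numbers the triple $(s,\lfloor p\rfloor\bmod2,\lfloor v\rfloor\bmod2)$. On $W_m$, the controller is defined as follows.

1. Let $n_1=\lceil p\rceil$ and $n_2=\lceil v\rceil$. Compare their parities with $b_1,b_2$ to obtain the two zero tests. Let $(s',e)$ be the automaton's response.
2. Let $n_3=\lfloor p+v+\theta e/2\rfloor$ and $n_4=\lfloor v+\theta e\rfloor$. Let $m'$ number the triple $(s',n_3\bmod2,n_4\bmod2)$.
3. Output $a=\theta e+4k$, where $k$ is the unique integer with $n_1+3n_2/2+a\in[10m',10m'+4)$.

Outside the sets $W_m$, output $0$. This controller has finitely many values and semilinear decision regions.

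The next state is $p^+=p+v+a/2$ and $v^+=v+a$. Their floors are $n_3+2k$ and $n_4+4k$, so the stored parities are correct. Moreover,
$$y^+=p+3v/2+a\in(10m'-5/2,\ 10m'+4),\qquad v^+=y^+-y,\qquad p^+=(y+y^+)/2 .$$
If $m'\ge1$, the next state lies in $W_{m'}$ and has $p^+>0$. If $m'=-M-1$, it lies in $R$ and has $p^+<0$.

Start at $(p,v)=(10m_0,\,36\theta-50)$, where $m_0$ numbers $(s_0,0,0)$. Since $0<36\theta-50<1$, the invariant holds initially. Thus (1) is valid exactly when the machine does not halt.

**Step 3: Solidity.** A set on which $m,n_1,\dots,n_4$ are fixed is the intersection of an open set with the polyhedron
$$p\le n_1,\qquad v\le n_2,\qquad p+v\ge n_3-\theta e/2,\qquad v\ge n_4-\theta e .$$
If this polyhedron is nonempty, then $(n_1,n_2)$ satisfies the last two inequalities. It satisfies them strictly, because $\theta e$ is irrational. So the polyhedron has interior points, and its intersection with an open set lies in the closure of the interior of that intersection.

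The sets $W_m$ are open parallelograms whose closures are disjoint and lie in the interior of $R$. Their complement in $R$ therefore also lies in the closure of its interior. Hence the controller is solid, and Lemma 3(3) turns it into a network.

Finally, envelope proofs can be enumerated and checked in real arithmetic, and an invalid instance is detected by finite unrolling. If every valid instance had an envelope proof, validity would be decidable. ∎

*Proof of Corollary 11.* Take an instance from Theorem 10 with controller $g$. Add variables $z_1\in[-1,2]$ and $z_2\in[0,1/4]$, with $z_1'=r$ and $z_2'=0$, both initially zero. Define
$$(a,r)=\begin{cases}(g(p,v),\,1)&\text{if }|z_1|\le z_2,\\ (g(p,v),\,-1)&\text{if }|z_1-1|\le z_2,\\ (0,0)&\text{otherwise.}\end{cases}$$
This is a solid semilinear controller for an integrator plant, and Lemma 3(3) applies.

Along every run, $z_2=0$. From $z_1\in\{0,1\}$, duration $0$ changes nothing. Duration $1$ performs one exact step of the original system and exchanges $z_1=0$ with $z_1=1$. Any other duration leaves $z_1$ outside $\{0,1\}$ forever. Hence the postcondition $p>0\vee z_1\notin\{0,1\}$ holds along all runs exactly when the original instance is safe. ∎
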